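# The Exponent Three Quarters: Decentralized Optimization over Local Convex Sets of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** Jha showed that smooth, strongly convex decentralized optimization over private affine sets takes $O(\sqrt{\kappa\chi/\sigma}\log\frac1\varepsilon)$ communication rounds, where $\sigma$ is the constraint gap, and left curved sets open. We show that the exponent $\frac12$ in $\sigma$ does not survive curvature. Suppose that each local set is a union of balls of radius $\rho$ in its affine hull, that the hulls have gap at least $\tau\ge\sigma$, and that the gradient at the solution has norm at most $\Gamma$. Put $\kappa_\rho=\kappa+\Gamma/(\mu\rho\sqrt\sigma)$. On path networks, for $\sigma\le\frac1{64}$ and $\kappa_\rho\ge2$, the optimal dimension-free round complexity of deterministic methods is $\Theta(\sqrt{\kappa_\rho\chi/\tau}\log\frac1\varepsilon)$ as $\varepsilon\to0$. For sets whose relative interiors meet, the worst-case exponent of $1/\sigma$ is therefore exactly $\frac34$, even when $\kappa=1$. The lower bound permits arbitrary messages and exact local solves. The upper bound is a global linear rate and holds on every network up to a factor $\log n$. It uses multi-vector messages and projections onto each set's affine hull and inner parallel set.

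**Keywords** Decentralized optimization · Linear regularity · Curvature · Oracle complexity · Lower bounds

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

Consider $n\ge2$ agents on a connected undirected graph. Agent $i$ knows a $\mu$-strongly convex, $L$-smooth function $f_i$ and a closed convex set $X_i\subseteq\mathbb R^d$. By exchanging messages along edges, the agents seek the solution $x^\star$ of

$$\min_x\ f(x):=\frac1n\sum_{i=1}^nf_i(x)\qquad\text{subject to}\qquad x\in X:=\bigcap_{i=1}^nX_i. \tag{P}$$

Jha [3] measures the geometry of (P) by the *constraint gap*

$$\operatorname{gap}(X_1,\dots,X_n):=\inf_{x\notin X}\frac{\frac1n\sum_i\operatorname{dist}^2(x,X_i)}{\operatorname{dist}^2(x,X)},$$

taken to be $1$ when $X=\mathbb R^d$. For affine sets with gap $\sigma$, the method of [3] needs $O(\sqrt{\kappa\chi/\sigma}\log\frac1\varepsilon)$ rounds, where $\kappa=L/\mu$ and $\chi$ is the gossip condition number.

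### 1.1 The obstruction

Open Problem 6.7 of [3] asks, in part, for a local linear rate on curved sets in terms of the gap of their tangent structures. The discussion there identifies curvature as the uncontrolled term. One might hope that bounded curvature changes only constants.

It does more, because the gap also governs the size of the Lagrange multipliers. If $\|\nabla f(x^\star)\|=\Gamma$, these can be of order $\Gamma/\sqrt\sigma$. A boundary of curvature $1/\rho$ then contributes $\Gamma/(\rho\sqrt\sigma)$ to the Hessian of the Lagrangian. For affine sets this contribution is zero.

### 1.2 The curved condition number

The quantity that replaces $\kappa$ is

$$\kappa_\rho:=\kappa+\frac{\Gamma}{\mu\rho\sqrt\sigma}. \tag{1.1}$$

The spectral role of the gap passes to the gap $\tau$ of the affine hulls of the $X_i$. When the relative interiors of the sets meet, $\tau$ lies between $\sigma$ and $1$.

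It is not evident that one instance can have both large multipliers and nearly parallel hulls, since each uses up the available gap. Our construction arranges the two mechanisms so that their contributions to the reciprocal gap *add*, while their contributions to the complexity *multiply*.

### 1.3 Contributions

The results concern deterministic methods whose number of oracle calls is independent of $d$. The sets are *$\rho$-round*: each is a union of balls of radius $\rho$ in its affine hull.

1. **A global linear rate** (Section 4). On a graph of diameter $\Delta$, accuracy $\varepsilon$ is reached in $O(\Delta\sqrt{\kappa_\rho/\tau}\log\frac1\varepsilon)$ rounds, with initialization constants suppressed inside the logarithm. No strict complementarity is assumed. The method sends many vectors per message and projects onto the hull and the inner parallel set of each $X_i$.
2. **A matching lower bound** (Section 5). On paths, where $\Delta\asymp\sqrt\chi$, this rate is optimal up to an absolute constant whenever $\sigma\le\min\{\tau,\frac1{64}\}$ and $\kappa_\rho\ge2$. With $\mu,L,\Gamma,\rho$ fixed, the exponent of $1/\sigma$ is $\frac34$ for sets whose relative interiors meet, and $\frac14$ for full-dimensional sets.
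3. **Two limiting cases** (Section 5.3). For affine sets and $\kappa\ge2$ we obtain the product bound $\Omega(\sqrt{\kappa\chi/\sigma}\log\frac1\varepsilon)$ on paths. A bound of this form is listed as open in [3]. Without a curvature bound, the gap gives no dimension-free linear rate.

### 1.4 What is and is not new

| | constraints | result |
|---|---|---|
| Jha [3] | affine, local solves | rate $\sqrt{\kappa\chi/\sigma}$ |
| Yarmoshik et al. [13] | affine, matrix products | tight product bound |
| Pang [7] | convex, with an intersection property | asymptotic linear rate |
| Kundu et al. [4] | linearly regular, centralized | sublinear rates |
| Zhang and Lan [14] | smooth inequalities, centralized | tight gradient complexity |
| this paper | $\rho$-round, any affine hulls | rate $\sqrt{\kappa_\rho\chi/\tau}$ on paths, tight |

**Table 1** Closest earlier results.

The outer iteration of our method is not new. It is Nesterov's accelerated scheme for max-type functions [6, §2.3], applied to an exact penalty of the kind used in [4]. Zhang and Lan [14] showed that the smoothness of the Lagrangian governs smooth inequality constraints, and for full-dimensional sets our upper bound is essentially theirs. Related centralized results are in [5, 11]. The Chebyshev treatment of affine constraints follows [3, 9, 10], and updating a model by differences is the idea behind gradient tracking [8]. What we add is a forecasting step, which lets a constant-accuracy projection onto the intersection of the hulls suffice in every iteration.

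The lower bound uses Nesterov's chain [6], its odd–even splitting between agents [1, 10], and a resisting oracle as in [12]. Two-level chains give product bounds for matrix oracles in [13]. A lower bound in $\sigma$ alone is attributed in [3] to a companion manuscript, which we do not use. To our knowledge, the interaction of curvature with the hull gap, and the resulting exponent $\frac34$, are new.

### 1.5 Notation

$P_C$ is the projection onto $C$, and $\operatorname{ri}C$ is its relative interior. The direction space of an affine set $A$ is $A^0$. We put $A_i:=\operatorname{aff}X_i$, $A:=\bigcap_iA_i$ and $\Pi:=I-P_{A^0}$. For a point $x$ we write $\bar x:=P_Ax$.

We use the standard Chebyshev estimate (see the proof of [3, Lemma 6.1]). For $\gamma\in(0,1]$ and an integer $K\ge1$, there is a polynomial $\pi$ of degree at most $K$ with

$$\pi(0)=1,\qquad|\pi|\le2e^{-2K\sqrt\gamma}\ \text{ on }[\gamma,1]. \tag{1.2}$$

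## 2 Setting

**Assumption 2.1 (Objective)** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\|\nabla f(x^\star)\|\le\Gamma$, where $\Gamma>0$.

**Definition 2.2 (Round sets)** Let $C$ be nonempty, closed and convex, and let $B$ be the closed unit ball of $(\operatorname{aff}C)^0$. The *core*, or inner parallel set, of $C$ is the closed convex set $K:=\{x:x+\rho B\subseteq C\}$. We call $C$ *$\rho$-round* if $C=K+\rho B$.

Affine sets and half-spaces are round for every $\rho$. An ellipsoid of any dimension is round for some $\rho>0$.

**Assumption 2.3 (Constraints)** Each $X_i$ is $\rho$-round with core $K_i$, and $X\ne\emptyset$. For given $\sigma,\tau\in(0,1]$,
$$\operatorname{gap}(X_1,\dots,X_n)\ge\sigma,\qquad\operatorname{gap}(A_1,\dots,A_n)\ge\tau.$$

*Methods.* An oracle call of agent $i$ at $(z,\alpha)\in\mathbb R^d\times[0,\infty)$ returns

$$f_i(z),\quad\nabla f_i(z),\quad P_{X_i}z,\quad P_{A_i}z,\quad P_{K_i}z,\quad\operatorname*{arg\,min}_{x\in X_i}\{f_i(x)+\langle z,x\rangle+\alpha\|x\|^2\}.$$

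An *$(N,Q)$-method* is a deterministic protocol that knows the graph and all scalar parameters. At each time $0,\dots,N$ the agents make adaptive oracle calls. Between consecutive times they send arbitrary messages to their neighbours. Each agent makes at most $Q$ calls in total, whatever answers it receives, and finally outputs a point $\hat x_i$.

The budget $Q$ may be arbitrarily large, but must not depend on $d$. This model contains the algorithm of [3].

*Networks.* The graph has *separation* $D\ge1$ if it contains disjoint vertex sets $V_1,V_2$ at distance $D$ with $|V_1|=|V_2|\ge n/3$. The path, with its Laplacian as gossip matrix, has $\sqrt\chi=\cot\frac\pi{2n}\in[\frac n2,n]$ and $\Delta=n-1$. Its first and last $\lceil n/3\rceil$ vertices give $D\ge n/4$. Hence $D\asymp\Delta\asymp\sqrt\chi$ on paths.

On every graph, $\Delta\le1+\frac12\sqrt\chi\ln2n$ (cf. [2]). Indeed, let $W$ be a gossip matrix with nonzero spectrum in $[1/\chi,1]$. If $K>\frac12\sqrt\chi\ln2n$, then (1.2) gives $\|\pi(W)-\frac1n\mathbf 1\mathbf 1^\top\|<\frac1n$. Every entry of $\pi(W)$ is then nonzero, so $\Delta\le K$.

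## 3 The two roles of the gap

The first role is to control the affine hulls.

**Proposition 3.1** *If $\bigcap_i\operatorname{ri}X_i\neq\emptyset$, then $\operatorname{gap}(A_1,\dots,A_n)\ge\operatorname{gap}(X_1,\dots,X_n)$.*

*Proof* Let $x^\circ\in\bigcap_i\operatorname{ri}X_i$, and let $\sigma$ be the gap of the $X_i$. For $x$ near $x^\circ$ we have $P_{A_i}x\in X_i$, so
$$\tfrac1n\textstyle\sum_i\operatorname{dist}^2(x,A_i)=\frac1n\sum_i\operatorname{dist}^2(x,X_i)\ge\sigma\operatorname{dist}^2(x,X)\ge\sigma\operatorname{dist}^2(x,A).$$
Both ends are homogeneous of degree two in $x-x^\circ$. The inequality between them therefore holds everywhere. □

The second role is to fix the weight of an exact penalty. Put $\Lambda:=\Gamma/\sqrt\sigma$ and $H:=L+\Lambda/\rho=\mu\kappa_\rho$, and define

$$g_i(x):=\frac{\operatorname{dist}^2(P_{A_i}x,K_i)-\rho^2}{2\rho},\qquad\psi(v_0,\dots,v_n):=v_0+\Lambda\Big(\frac1n\sum_{i=1}^n(v_i)_+^2\Big)^{1/2}.$$

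Each $g_i$ is convex and $\frac1\rho$-smooth, with $\nabla g_i(x)=(P_{A_i}x-P_{K_i}x)/\rho$. One oracle call evaluates both. Also $g_i(x^\star)\le0$ and $\|\nabla g_i(x^\star)\|\le1$. The function $\psi$ is sublinear and nondecreasing in each argument. Set $\Phi:=\psi(f,g_1,\dots,g_n)$, so that $\Phi(x^\star)=f(x^\star)$.

**Lemma 3.2 (Exact penalty)** *Under Assumptions 2.1 and 2.3, every $x\in A$ satisfies*
$$\tfrac\mu2\|x-x^\star\|^2\le\Phi(x)-\Phi(x^\star)\le2\Lambda\|x-x^\star\|+\tfrac H2\|x-x^\star\|^2.$$

*Proof* For $x\in A_i$ we have $\operatorname{dist}(x,X_i)=(\operatorname{dist}(x,K_i)-\rho)_+\le g_i(x)_+$. Optimality of $x^\star$ and the gap then give
$$\langle\nabla f(x^\star),x-x^\star\rangle\ge\langle\nabla f(x^\star),x-P_Xx\rangle\ge-\Gamma\operatorname{dist}(x,X)\ge-\Lambda\Big(\tfrac1n\sum_ig_i(x)_+^2\Big)^{1/2}.$$
Strong convexity yields the first inequality. The second follows by expanding $f$ and the $g_i$ at $x^\star$ and using $\Gamma\le\Lambda$. □

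## 4 The algorithm and its complexity

An *aggregation* sums vectors over a breadth-first spanning tree and broadcasts the result. It costs at most $2\Delta$ rounds, and several sums may be computed in parallel. All agents hold the same iterates.

### 4.1 Approximate projection onto the hulls

The operator $M:=\frac1n\sum_i(I-P_{A_i^0})$ vanishes on $A^0$. Since $\langle z,Mz\rangle=\frac1n\sum_i\operatorname{dist}^2(x^\star+z,A_i)$, its spectrum on $(A^0)^\perp$ lies in $[\tau,1]$. Take $\pi$ from (1.2) with $\gamma=\tau$ and $K=\lceil3/\sqrt\tau\rceil$, so that $|\pi|\le\delta:=\frac1{48}$ on $[\tau,1]$. The affine map
$$S(x):=x^\star+\pi(M)(x-x^\star)$$
is nonexpansive and fixes $A$ pointwise. Moreover,

$$P_AS=P_A,\qquad\operatorname{dist}(Sx,A)\le\delta\operatorname{dist}(x,A),\qquad\|Sx-x\|\le2\operatorname{dist}(x,A). \tag{4.1}$$

Because $\pi(0)=1$ and $M(x-x^\star)=x-\frac1n\sum_iP_{A_i}x$, evaluating $S$ takes $K$ aggregations and no knowledge of $x^\star$.

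A *model* is a tuple $\ell=(\ell_0,\dots,\ell_n)$ of affine functions. Let $\mathcal L[y]$ be the model formed by linearizing $f,g_1,\dots,g_n$ at $y$; it costs one aggregation. We measure the slope of a model normal to $A$ by the seminorm
$$|\ell|_\perp:=\psi(\|\Pi\nabla\ell_0\|,\dots,\|\Pi\nabla\ell_n\|).$$
Then

$$\ell\circ S=\ell\ \text{ on }A,\qquad|\ell\circ S|_\perp\le\delta|\ell|_\perp,\qquad|\mathcal L[y]-\mathcal L[y']|_\perp\le H\|y-y'\|, \tag{4.2}$$

and $|\mathcal L[x^\star]|_\perp\le2\Lambda$. The function $\ell_j\circ S$ has gradient $\pi(M)\nabla\ell_j$ and value $\ell_j(S(0))$ at the origin. Once $S(0)$ is known, forming $\ell\circ S$ therefore takes $K$ aggregations.

### 4.2 Acceleration with forecasts

One application of $S$ reduces errors only by a constant factor, while an accelerated iterate can move far in one step. Most of that motion is momentum, which is known in advance. We therefore keep a forecast $y^{l|k}$ of each future point $y^l$, together with its model, and apply $S$ to both in every iteration until they are used.

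Put $q:=(2\kappa_\rho)^{-1/2}$, $\beta:=\frac{1-q}{1+q}$ and $c_j:=1+\beta+\dots+\beta^j$.

> **Algorithm 1** (horizon $T$)
>
> Set $x^0=S(0)$. For $0\le l<T$, set $y^{l|0}=x^0$ and $\ell^{l|0}=\mathcal L[x^0]\circ S$.
>
> For $k=0,\dots,T-1$, write $y^k=y^{k|k}$ and $\ell^k=\ell^{k|k}$, and compute locally
> $$x^{k+1}=\operatorname*{arg\,min}_{x\in\mathbb R^d}\big\{\psi(\ell^k(x))+H\|x-y^k\|^2\big\},\qquad p^k=x^{k+1}-y^k. \tag{4.3}$$
> Then, for all $k<l<T$ in parallel, set
> $$y^{l|k+1}=S\big(y^{l|k}+c_{l-k}\,p^k\big),\qquad\ell^{l|k+1}=\big(\ell^{l|k}+\mathcal L[y^{l|k+1}]-\mathcal L[y^{l|k}]\big)\circ S.$$
> Return $x^T$.

**Theorem 4.1 (Global linear rate)** *Under Assumptions 2.1 and 2.3, Algorithm 1 uses at most $18\Delta T/\sqrt\tau$ rounds and $O(nT^2/\sqrt\tau)$ oracle calls per agent, and*
$$\|x^T-x^\star\|^2\le6\kappa_\rho\bar R^2\Big(1-\frac1{\sqrt{2\kappa_\rho}}\Big)^T,\qquad\bar R:=\|x^\star\|+\frac\Lambda H.$$

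The proof rests on a one-step estimate. Write $\bar p^k:=\bar x^{k+1}-\bar y^k$, define $v^k$ by $(1+q)\bar y^k=\bar x^k+qv^k$, and put
$$w_k:=\operatorname{dist}(y^k,A)+\frac{|\ell^k|_\perp}H,\qquad\mathcal V_k:=\Phi(\bar x^k)-\Phi(x^\star)+\frac\mu2\|v^k-x^\star\|^2.$$

**Lemma 4.2** *Suppose that $\ell^k=\mathcal L[y^k]$ on $A$, that $x^{k+1}$ is given by (4.3), and that $\bar y^{k+1}=\bar x^{k+1}+\beta(\bar x^{k+1}-\bar x^k)$. Then $\|\Pi p^k\|\le w_k$, $\operatorname{dist}(x^{k+1},A)\le w_k$, and*
$$\mathcal V_{k+1}\le(1-q)\mathcal V_k-\tfrac H2\|\bar p^k\|^2+Hw_k^2.$$

*Proof* Drop the index $k$ and write $x^+=x^{k+1}$. Put $m:=\psi\circ\ell$, $a:=\operatorname{dist}(y,A)$ and $e:=|\ell|_\perp$. For $z\in A$, monotonicity and sublinearity of $\psi$ give
$$m(z)+\tfrac\mu2\|z-y\|^2\le\Phi(z)\le m(z)+\tfrac H2\|z-y\|^2. \tag{4.4}$$

The convex function $m$ is $e$-Lipschitz in directions normal to $A$, and $-2Hp\in\partial m(x^+)$. Hence $\|\Pi p\|\le\frac e{2H}$ and $\|x^+-\bar x^+\|\le a+\frac e{2H}$. This proves the first two claims. It also gives, for $z\in A$,
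$$m(z)\ge m(x^+)-2H\langle p,z-x^+\rangle\ge m(\bar x^+)-2H\langle\bar p,z-\bar x^+\rangle-2e\big(a+\tfrac e{2H}\big).$$

Apply (4.4) at $z$ and at $\bar x^+$. Using $\|\bar x^+-y\|^2=\|\bar p\|^2+a^2$ and $2ea+\frac{e^2}H+\frac H2a^2\le Hw^2$, we obtain
$$\Phi(\bar x^+)\le\Phi(z)+2H\langle\bar p,z-\bar y\rangle-\tfrac{3H}2\|\bar p\|^2-\tfrac\mu2\|z-\bar y\|^2+Hw^2. \tag{4.5}$$

Let $u:=(1-q)v+q\bar y-x^\star$. The definition of $v$ and the momentum relation give
$$(1-q)\bar x+qx^\star-\bar y=-qu,\qquad v^+-x^\star=u+\bar p/q.$$
Since $\mu=2Hq^2$, convexity of the squared norm yields
$$\tfrac\mu2\|v^+-x^\star\|^2\le(1-q)\tfrac\mu2\|v-x^\star\|^2+q\tfrac\mu2\|\bar y-x^\star\|^2+2Hq\langle\bar p,u\rangle+H\|\bar p\|^2.$$
To this add $1-q$ times (4.5) at $z=\bar x$ and $q$ times (4.5) at $z=x^\star$. The inner products cancel, and the claim follows. □

*Proof of Theorem 4.1* *The lemma applies.* By (4.2) and induction, $\ell^{l|k}=\mathcal L[y^{l|k}]$ on $A$. By (4.1),
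$$\bar y^k=\bar x^0+\sum_{j<k}c_{k-j}\bar p^j,\qquad\bar x^{k+1}=\bar x^0+\sum_{j\le k}c_{k-j}\bar p^j.$$
Therefore $\bar y^{k+1}-\bar x^{k+1}=\sum_{j\le k}\beta^{k+1-j}\bar p^j=\beta(\bar x^{k+1}-\bar x^k)$.

*Forecast errors.* Fix $l>k$ and put
$$a:=\operatorname{dist}(y^{l|k},A),\qquad w^{l|k}:=a+|\ell^{l|k}|_\perp/H,\qquad c:=c_{l-k}\le2^{l-k}.$$
By (4.1), the new forecast lies within $\delta(a+c\|p^k\|)$ of $A$ and within $2a+c\|p^k\|$ of the old forecast. With (4.2), this gives
$$w^{l|k+1}\le3\delta\big(w^{l|k}+c\|p^k\|\big)\le\tfrac1{16}\big(w^{l|k}+2^{l-k}\|p^k\|\big).$$
Unrolling the recursion from $w^{l|0}=w_0$, we find
$$w_l\le\eta_l:=8^{-l}w_0+\sum_{k<l}8^{-(l-k)}\|p^k\|.$$
By Lemma 4.2, $\|p^k\|\le\|\bar p^k\|+\eta_k$. Hence $\eta_{k+1}\le\frac18(2\eta_k+\|\bar p^k\|)$, and so $\eta_{k+1}^2\le\frac5{64}(\eta_k^2+\|\bar p^k\|^2)$.

*Contraction.* Put $\mathcal E_k:=\mathcal V_k+5H\eta_k^2$. We have $\frac{25}{64}\le\frac12$, and $1+\frac{25}{64}\le5(1-q)$ because $q\le2^{-1/2}$. Lemma 4.2 therefore gives $\mathcal E_{k+1}\le(1-q)\mathcal E_k$.

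Since $\|x^0-x^\star\|\le\|x^\star\|$ and $v^0=\bar x^0$, Lemma 3.2 gives $\mathcal V_0\le H\bar R^2$. By (4.1) and (4.2), $w_0\le2\delta\bar R$. Thus $\mathcal E_0\le2H\bar R^2$, and
$$\|x^T-x^\star\|^2\le\frac2\mu\mathcal V_T+\eta_{T-1}^2\le\frac3\mu(1-q)^T\mathcal E_0\le6\kappa_\rho\bar R^2(1-q)^T.$$

*Cost.* The initialization and each of the $T-1$ forecast updates take $2K+1\le9/\sqrt\tau$ aggregations. Each aggregation involves $O(nT)$ vectors. □

### 4.3 Shorter messages

Dropping the forecasts shortens the messages at the price of one logarithm.

**Proposition 4.3** *Let $r$ be the least integer with $\delta^r\le q^{3/2}/14$. Start from $y^0=x^0=S^r(0)$ and $\ell^0=\mathcal L[x^0]\circ S^r$, and follow each step (4.3) by*
$$y^{k+1}=S^r\big(x^{k+1}+\beta(x^{k+1}-x^k)\big),\qquad\ell^{k+1}=\big(\ell^k+\mathcal L[y^{k+1}]-\mathcal L[y^k]\big)\circ S^r.$$
*Under Assumptions 2.1 and 2.3, $\|x^T-x^\star\|^2\le8\kappa_\rho\bar R^2(1-q/2)^T$. An iteration takes $O(\tau^{-1/2}\log2\kappa_\rho)$ aggregations of $O(n)$ vectors.*

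*Proof* Lemma 4.2 applies. With $w_{-1}:=w_0$, relations (4.1) and (4.2) give
$$\operatorname{dist}(y^{k+1},A)\le\delta^r(2w_k+w_{k-1}),\qquad\frac{|\ell^{k+1}|_\perp}H\le\delta^r\big(w_k+\operatorname{dist}(y^{k+1},A)+\|\bar y^{k+1}-\bar y^k\|\big).$$
Hence $w_{k+1}\le\delta^r(4w_k+2w_{k-1}+\|\bar y^{k+1}-\bar y^k\|)$.

Put $R_k^2:=2\kappa_\rho\bar R^2(1-q/2)^k$, so that $R_k\le\frac54R_{k+1}$. We claim that
$$\mathcal V_k\le\tfrac\mu2R_k^2,\qquad w_k\le\tfrac12q^{3/2}R_k.$$
At $k=0$ this follows from $\mathcal V_0\le H\bar R^2$ and $w_0\le2\delta^r\bar R$. Assume it up to $k$. Lemma 4.2 gives the bound on $\mathcal V_{k+1}$. For $j\le k+1$, both $\bar x^j$ and $v^j$ then lie within $R_j$ of $x^\star$, and so does their convex combination $\bar y^j$. Therefore $w_{k+1}\le\frac{21}4\delta^rR_k\le7\delta^rR_{k+1}$, which closes the induction. Finally, $\|x^T-x^\star\|\le R_T+w_{T-1}\le2R_T$. □

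## 5 The rate is optimal

**Theorem 5.1 (Lower bound)** *Let the graph have separation $D$, and suppose that*
$$\sigma\le\min\{\tau,\tfrac1{64}\},\qquad\kappa_\rho\ge2,\qquad0<R\le\frac\Gamma{10\mu\sqrt{\kappa_\rho}}.$$
*Given $N$ and $Q$, let $d$ be sufficiently large. For every $(N,Q)$-method there is an instance satisfying Assumptions 2.1 and 2.3, with $\|x^\star\|=R$, on which every agent's output satisfies*
$$\|\hat x_i-x^\star\|\ge\frac R{\sqrt2}\exp\Big(-\frac{40+120\sqrt\tau\,N/D}{\sqrt{\kappa_\rho}}\Big). \tag{5.1}$$
*The relative interiors of its sets meet. If $\tau=1$, its sets are full-dimensional.*

### 5.1 The extremal family

Let $|V_1|=|V_2|=\nu n$, where $\nu\ge\frac13$. Put
$$b:=\max\Big\{1,\Big\lfloor\frac1{3\sqrt\tau}\Big\rfloor\Big\},\qquad\theta:=8\sqrt\sigma,\qquad\lambda:=\frac\Gamma{4\theta},\qquad L_0:=\nu(L-\mu)+\frac\lambda\rho.$$
The hypotheses give

$$\frac1{6\sqrt\tau}\le b\le\frac1{3\sqrt\sigma},\qquad\theta\le1,\qquad\frac{\mu\kappa_\rho}{64}\le\frac{\mu(\kappa_\rho-1)}{32}\le L_0\le\mu\kappa_\rho. \tag{5.2}$$

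*The chain.* Fix an integer $J\ge1$ and an orthonormal family $e_s,e_t,e_1,\dots,e_{2Jb}$ in $\mathbb R^d$. Denote the corresponding coordinates of $x$ by $s,t,u_1,\dots,u_{2Jb}$. Split the indices $1,\dots,2Jb$ into $2J$ consecutive blocks of length $b$. Give index $j$ the weight $m_j=b$ if it is first or last in its block, and $m_j=1$ otherwise. Each block has total weight $m:=3b-2$. Put $z_j:=u_j/\sqrt{m_j}$.

*Link* $j$ joins indices $j$ and $j+1$. It belongs to side $1$ if $j$ is odd and to side $2$ if $j$ is even. It is *elastic* if $b$ divides $j$, and *rigid* otherwise. For $a\in\{1,2\}$, define
$$U_a:=\{x:z_j=z_{j+1}\text{ for every rigid link }j\text{ of side }a\},\qquad E_ax:=\Big(\frac{u_j-u_{j+1}}{\sqrt2}\Big)_{j\text{ elastic, of side }a}.$$
Links of one side involve disjoint pairs of indices. Hence the rows of $E_a$ are orthonormal and lie in $U_a$. Write $\|Ex\|^2:=\|E_1x\|^2+\|E_2x\|^2$.

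*The intended solution.* Define $\omega>0$ by $\cosh\omega=1+\frac{\mu m}{L_0b}$. Then
$$\omega^2\le\frac{2\mu m}{L_0b},\qquad\text{so}\qquad\omega\le\frac{20}{\sqrt{\kappa_\rho}}. \tag{5.3}$$
Let $Z_k:=\zeta\cosh\big((2J+\frac12-k)\omega\big)$, with $\zeta>0$ chosen so that $m\sum_{k=1}^{2J}Z_k^2=R^2$. For $1\le k<2J$,
$$e^{-\omega}Z_k\le Z_{k+1}\le Z_k. \tag{5.4}$$
Let $x^\circ\in\operatorname{span}\{e_1,\dots,e_{2Jb}\}$ be the point with $z_j=Z_k$ throughout block $k$. Its norm is $R$.

*The data.* Let $h$ be the Huber function
$$h(w):=\begin{cases}\|w\|^2/(2\rho),&\|w\|\le\rho/b,\\[2pt]\|w\|/b-\rho/(2b^2),&\text{otherwise.}\end{cases}$$
It is convex, $\frac1\rho$-smooth and $\frac1b$-Lipschitz. Put
$$\varphi_a(x):=h(E_ax)-h(E_ax^\circ)-\theta s+(-1)^at,\qquad Y_a:=\{x\in U_a:\varphi_a(x)\le0\}.$$
An agent $i\in V_a$ receives $X_i=Y_a$ and
$$f_i(x)=\frac\mu2\|x\|^2-cu_1+\frac\Gamma2s+\frac{L-\mu}2\|E_ax\|^2,\qquad c:=\frac{\mu mZ_1+\frac12L_0b(Z_1-Z_2)}{\sqrt b}.$$
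Every other agent receives $X_i=\mathbb R^d$ and the same function without its last term. All the $f_i$ are $\mu$-strongly convex and $L$-smooth.

The rigid links slow the flow of information by the factor $b$. The two nearly opposite inequalities force multipliers of order $\Gamma/\theta$. The slope bound $1/b$ on $h$ keeps these two effects from compounding in the gap, as the next proof shows.

**Lemma 5.2 (Geometry)** *The sets satisfy Assumption 2.3, their relative interiors meet, and $\operatorname{aff}Y_a=U_a$.*

*Proof* *Roundness.* The function $\varphi_a$ is convex and $\frac1\rho$-smooth. Its gradient lies in $U_a$ and has norm between $1$ and $\sqrt3$. If $x\in U_a$ and $\varphi_a(x)=0$, then
$$\varphi_a(x')\le\langle\nabla\varphi_a(x),x'-x\rangle+\frac{\|x'-x\|^2}{2\rho}.$$
So $Y_a$ contains the ball of $U_a$ with centre $x-\rho\nabla\varphi_a(x)$ and radius $\rho\|\nabla\varphi_a(x)\|\ge\rho$. This ball contains $x$. Every point of $Y_a$ arises from such an $x$ by increasing $s$, a translation that maps $Y_a$ into itself. Thus $Y_a$ is $\rho$-round with hull $U_a$. Large positive multiples of $e_s$ lie in both relative interiors.

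*Hull gap.* Here $A=U_1\cap U_2$ consists of the points for which $z$ is constant on each block. Summing over the rigid links of side $a$,
$$\operatorname{dist}^2(x,U_a)=\sum_j\frac{(z_j-z_{j+1})^2}{1/m_j+1/m_{j+1}}\ge\frac12\sum_j(z_j-z_{j+1})^2.$$
On one block, replace $z$ by the midpoint of its range. By Cauchy–Schwarz, the squared displacement is at most $\frac{m(b-1)}4\sum_j(z_j-z_{j+1})^2$, summed over the links inside that block. Therefore
$$\operatorname{dist}^2(x,A)\le\tfrac32b^2\big(\operatorname{dist}^2(x,U_1)+\operatorname{dist}^2(x,U_2)\big). \tag{5.5}$$
If $b\ge2$, the hull gap is at least $2/(9b^2)\ge\tau$. If $b=1$, all hulls equal $\mathbb R^d$ and the hull gap is $1$.

*Constraint gap.* Let $r^2:=\operatorname{dist}^2(x,Y_1)+\operatorname{dist}^2(x,Y_2)$, so that $\varphi_a(x)\le\sqrt3\,r$. By (5.5), passing from $x$ to $\bar x$ moves $u$ by at most $\sqrt{3/2}\,br$. It leaves $s$ and $t$ unchanged. Since $h$ is $\frac1b$-Lipschitz,
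$$\varphi_a(\bar x)\le\big(\sqrt3+\sqrt{3/2}\big)r\le3r.$$
Hence $\bar x+\frac{3r}\theta e_s\in X$, and
$$\operatorname{dist}^2(x,X)\le\Big(\frac32b^2+\frac9{\theta^2}\Big)r^2\le\Big(\frac16+\frac9{64}\Big)\frac{r^2}\sigma\le\frac{\nu r^2}\sigma. \tag{5.6}$$
As $\nu r^2=\frac1n\sum_i\operatorname{dist}^2(x,X_i)$, the gap is at least $\sigma$. □

**Lemma 5.3 (Solution)** *The solution of (P) is $x^\circ$, and $\|\nabla f(x^\circ)\|\le\Gamma$.*

*Proof* By (5.3) and (5.4),
$$\|Ex^\circ\|^2=\frac b2\sum_{k<2J}(Z_k-Z_{k+1})^2\le\frac{b\omega^2R^2}{2m}\le\frac{\mu R^2}{L_0}. \tag{5.7}$$
In particular,
$$\|Ex^\circ\|\le\frac{8R}{\sqrt{\kappa_\rho}}\le\frac{4\Gamma}{5\mu\kappa_\rho}\le\frac45\rho\sqrt\sigma<\frac\rho b.$$
Both Huber terms are therefore quadratic near $x^\circ$. Since $2\lambda\theta=\Gamma/2$, the terms linear in $s$ and $t$ cancel in the Lagrangian. Near $x^\circ$ it reads
$$f+\lambda(\varphi_1+\varphi_2)=\frac\mu2\|x\|^2-cu_1+\frac{L_0}2\|Ex\|^2+\text{const}.$$

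Restrict this function to $A$ and differentiate at $x^\circ$ with respect to the common value of $z$ on block $k$. For $2\le k\le2J$ the derivative is
$$\mu mZ_k+\tfrac12L_0b\,(2Z_k-Z_{k-1}-Z_{k+1}),$$
where we used $Z_{2J+1}=Z_{2J}$. It vanishes by the choice of $\omega$. For $k=1$ the derivative vanishes by the choice of $c$. The derivatives in the remaining directions of $A$ are zero as well.

Thus $x^\circ$ minimizes the convex Lagrangian over $A$. Since $\varphi_a(x^\circ)=0$ and $\lambda>0$, it solves (P).

By (5.2) and (5.7), $L_0\|Ex^\circ\|\le\mu\sqrt{\kappa_\rho}R$. Also $0\le c\le\sqrt3\,\mu R+L_0\|Ex^\circ\|/\sqrt2$. Consequently
$$\|\nabla f(x^\circ)\|\le\frac\Gamma2+\mu R+c+\sqrt2L_0\|Ex^\circ\|\le\frac\Gamma2+5\mu\sqrt{\kappa_\rho}R\le\Gamma.\qquad\square$$

### 5.2 Hiding the chain

Put $j_0:=\lfloor N/D\rfloor+2$ and $J:=\lceil j_0/b\rceil$, and let $d\ge n(Q+1)+2Jb+2$.

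**Lemma 5.4** *For every $(N,Q)$-method, the orthonormal family can be chosen so that all outputs are orthogonal to $e_l$ for every $l>j_0$.*

*Proof* *Answers that ignore the tail.* Suppose that $i\in V_a$, that link $j$ does not belong to side $a$, and that a query vector $y$ is orthogonal to $e_l$ for all $l>j$. Let $F:=\operatorname{span}\{y,e_s,e_t,e_1,\dots,e_j\}$.

The reflection $2P_F-I$ fixes $y$, preserves $s,t,u_1,\dots,u_j$, and negates every $u_l$ with $l>j$. No link of side $a$ joins these two groups of indices. The reflection therefore preserves $f_i$ and $X_i$, and hence $A_i$ and $K_i$. Each vector in the oracle's answer is uniquely determined by these data, so it is fixed by the reflection and lies in $F$.

Any other orthonormal choice of $(e_l)_{l>j}$ in $F^\perp$ is the image of the first under an orthogonal map that fixes $F$ pointwise. That map carries one answer to the other, so the two answers coincide. Call this common value the *level-$j$ answer*. It can be given before the vectors $e_l$, $l>j$, have been chosen.

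*The adversary.* Fix $e_s,e_t,e_1$. These determine the data of the agents outside $V_1\cup V_2$, who always receive true answers. For $j=1,\dots,j_0-1$, let epoch $j$ consist of the times in $[(j-1)D,jD)$. These epochs cover the whole run.

Suppose that $e_1,\dots,e_j$ have been chosen when epoch $j$ begins. Call the side that owns link $j$ active and the other side passive. During this epoch, give the passive side level-$j$ answers.

An answer received by the active side needs $D$ rounds to influence the passive side. All passive queries of the epoch are therefore already determined. Choose a unit vector $e_{j+1}$ orthogonal to these queries, to all queries of earlier epochs, and to the family chosen so far. The active side does not own link $j+1$, so we can give it level-$(j+1)$ answers during the epoch.

After time $N$, complete the family with vectors orthogonal to all queries and outputs. The bound on $d$ makes every choice possible. A passive query of epoch $j$ is now orthogonal to all $e_l$ with $l>j$, and an active query to all $e_l$ with $l>j+1$. Every answer given was therefore correct for the final instance. □

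*Proof of Theorem 5.1* Lemmas 5.2 and 5.3 verify the assumptions. If $\tau=1$, then $b=1$ and the sets are full-dimensional. By Lemma 5.4, every output vanishes on blocks $J+1,\dots,2J$. By (5.4),
$$\|\hat x_i-x^\star\|^2\ge m\sum_{k=J+1}^{2J}Z_k^2\ge e^{-2\omega J}m\sum_{k=1}^JZ_k^2\ge\tfrac12e^{-2\omega J}R^2.$$
Finally, $J\le2+\frac N{Db}\le2+6\sqrt\tau N/D$, and (5.3) gives (5.1). □

**Remark 5.5 (The instance is nondegenerate)** Near $x^\star$ the relative boundaries are quadrics or hyperplanes. Both multipliers equal $\lambda>0$, so strict complementarity holds.

The collection of tangent spaces, with $T_a:=U_a\cap\nabla\varphi_a(x^\star)^\perp$ in place of $Y_a$, also has gap at least $\sigma$. To see this, put $r^2=\sum_a\operatorname{dist}^2(x,T_a)$. The argument for (5.6) bounds $\alpha_a:=\langle\nabla\varphi_a(x^\star),\bar x\rangle$ by $3r$ in absolute value. Adding $\frac{\alpha_1+\alpha_2}{2\theta}e_s+\frac{\alpha_1-\alpha_2}2e_t$, a vector of norm at most $3r/\theta$, moves $\bar x$ into $T_1\cap T_2$. So (5.6) holds for the $T_a$.

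Since $R$ may be arbitrarily small, neither nondegeneracy nor a starting point close to $x^\star$ restores the exponent $\frac12$ in a dimension-free bound.

### 5.3 Consequences

Fix $R>0$. Let $N(\varepsilon)$ be the least $N$ with the following property: for some $Q$ and every $d$, an $(N,Q)$-method achieves $\max_i\|\hat x_i-x^\star\|\le\varepsilon$ on all instances that satisfy Assumptions 2.1 and 2.3 and have $\|x^\star\|\le R$.

**Corollary 5.6 (Optimal rate)** *Let $\sigma\le\min\{\tau,\frac1{64}\}$ and $\kappa_\rho\ge2$. On a graph with diameter $\Delta$ and separation $D$,*
$$\frac D{120}\sqrt{\frac{\kappa_\rho}\tau}\le\liminf_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}\le51\Delta\sqrt{\frac{\kappa_\rho}\tau}.$$
*The same bounds hold with $\tau=\sigma$ if the assumption on the hulls is replaced by $\bigcap_i\operatorname{ri}X_i\ne\emptyset$. They hold with $\tau=1$ for full-dimensional sets.*

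*Proof* Combine Theorem 4.1, Proposition 3.1 and Theorem 5.1, applying the last with a smaller radius if necessary. □

On a path, the optimal number of rounds per digit for round sets whose relative interiors meet is thus
$$\Theta\left(\sqrt\chi\,\Big(\frac{\sqrt\kappa}{\sigma^{1/2}}+\frac{\sqrt{\Gamma/(\mu\rho)}}{\sigma^{3/4}}\Big)\right).$$
The second term is present already for $n=2$ and $\kappa=1$, where the hard instance asks for the projection of a point onto the intersection of two sets.

**Corollary 5.7 (Affine sets)** *Let $\kappa\ge2$, $\sigma\in(0,1]$ and $R>0$. The bound (5.1), with $\kappa$ in place of $\kappa_\rho$ and $\sigma$ in place of $\tau$, holds over instances with affine sets of gap at least $\sigma$ and unrestricted $\Gamma$. On paths, these instances therefore require $\Omega(\sqrt{\kappa\chi/\sigma}\log\frac1\varepsilon)$ rounds as $\varepsilon\to0$.*

*Proof* In Section 5.1 take $\tau=\sigma$, $Y_a=U_a$ and $\lambda=0$, and delete the term $\frac\Gamma2s$. Then $L_0=\nu(L-\mu)\ge\mu\kappa/6$, so (5.3) holds with $\kappa$. The gap is at least $\sigma$ by the hull-gap part of Lemma 5.2. The stationarity computation in Lemma 5.3 shows that $x^\circ$ is the solution. Section 5.2 applies unchanged. □

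**Corollary 5.8 (Unbounded curvature)** *Let $\sigma\le\frac1{64}$, $L=\mu$ and $0<\varepsilon\le\Gamma/(3200\mu)$. There is a $\rho>0$ such that, with $\tau=\sigma$ and $R=4\varepsilon$,*
$$N(\varepsilon)\ge\frac{D\,\Gamma}{9600\,\mu\varepsilon\sqrt\sigma}.$$

*Proof* Choose $\rho$ so that $\sqrt{\kappa_\rho}=\Gamma/(40\mu\varepsilon)\ge80$. Then $R=4\varepsilon$ is admissible in Theorem 5.1. Since $\ln(4/\sqrt2)\ge1$, the bound (5.1) forces $120\sqrt\sigma N/D\ge\sqrt{\kappa_\rho}-40\ge\frac12\sqrt{\kappa_\rho}$. □

## 6 Concluding remarks

For affine sets the constraint gap enters the complexity once, and Corollary 5.7 shows that the product $\sqrt{\kappa\chi/\sigma}$ of [3] cannot be improved by deterministic dimension-free methods. For round sets the gap enters twice: it controls the conditioning of the hulls, and it controls the weight that curvature carries in the Lagrangian. The extremal family makes both as bad as possible at once, which raises the exponent from $\frac12$ to $\frac34$.

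Three questions remain.

- **Message size.** For bounded $n$, Proposition 4.3 matches the lower bound up to a factor $\log2\kappa_\rho$ even with one vector per message. The optimal dependence on $n$ under that restriction is not determined here.
- **Randomization and weaker oracles.** The lower bound is proved for deterministic methods only, and the upper bound uses $P_{A_i}$ and $P_{K_i}$ rather than $P_{X_i}$ alone.
- **Corners.** Polyhedra with corners are not round, so the polyhedral half of Open Problem 6.7 in [3] is not addressed.

## References

1. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. In: Advances in Neural Information Processing Systems 28 (2015)
2. Chung, F.R.K., Faber, V., Manteuffel, T.A.: An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM Journal on Discrete Mathematics **7**(3), 443–457 (1994)
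3. Jha, S.: Two spectral gaps: Decentralized optimization over intersections of local convex sets. Preprint (2026)
4. Kundu, A., Bach, F., Bhattacharyya, C.: Convex optimization over intersection of simple sets: Improved convergence rate guarantees via an exact penalty approach. arXiv:1710.06465
5. Liu, N., Grimmer, B.: Gauges and accelerated optimization over smooth and/or strongly convex sets. arXiv:2303.05037
6. Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer, Boston (2004)
7. Pang, C.H.J.: Linear convergence of distributed Dykstra's algorithm for sets under an intersection property. arXiv:1812.03773
8. Qu, G., Li, N.: Harnessing smoothness to accelerate distributed optimization. arXiv:1605.07112
9. Salim, A., Condat, L., Kovalev, D., Richtárik, P.: An optimal algorithm for strongly convex minimization under affine constraints. In: International Conference on Artificial Intelligence and Statistics (2022)
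10. Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massoulié, L.: Optimal algorithms for smooth and strongly convex distributed optimization in networks. In: International Conference on Machine Learning (2017)
11. Usmanova, I., Kamgarpour, M., Krause, A., Levy, K.Y.: Fast projection onto convex smooth constraints. In: International Conference on Machine Learning (2021). arXiv:2109.09835
12. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
13. Yarmoshik, D., Nguyen, N.T., Rogozin, A., Gasnikov, A.: Complexity of decentralized optimization with mixed affine constraints. arXiv:2602.04479
14. Zhang, Z., Lan, G.: Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807
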